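# The Limits of Localization in Successive Convex Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive SDP and LP relaxation methods of Kojima and Tunçel bound the maximum of $c^Tx$ over a compact quadratically constrained set. They multiply bounds on the variables by supporting inequalities whose normals lie in a direction set $D_1$. Convergence is known when $D_1$ is "localized" to a spherical cap of radius $\kappa>0$ around the unit vector $c$. This paper determines how far localization can be taken. For both methods we establish:

- *The bounds converge to the optimal value for every problem with objective $c$ if and only if $D_1$ cannot be covered near $c$ by finitely many graphs of differences of convex functions.*

Thus a suitable single sequence of directions tending to $c$ can replace the cap. In every dimension $n\ge3$, so can a suitable arc that is $C^{1,a}$ for all $a<1$, while no finite union of $C^{1,1}$ hypersurfaces through $c$ can. We also determine the cost of using a cap:

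- *With nonincreasing radii $\kappa_k\le1$, the bounds converge for every feasible problem if and only if $\sum_k\kappa_k=\infty$. With a constant radius, a fixed feasible problem needs $O(1/\kappa)$ iterations for a fixed accuracy, and this order is attained.*
- *Finite termination holds for all 0-1 convex optimization problems, in all dimensions, if and only if the cap contains a hemisphere. In that case $2n$ iterations suffice.*

**Key words** Nonconvex Quadratic Optimization, Successive Convex Relaxation, Localization, Lower Bound, D.C. Hypersurface, Lovász-Schrijver Procedure

## 1 Introduction.

We consider the quadratic optimization problem (QOP)

$$\text{maximize } c^Tx \ \text{ subject to } x\in F\equiv\{x\in C_0: p(x)\le0\ (\forall p\in\mathcal P_F)\}.\tag{1}$$

Here $n\ge2$, $c\in R^n$ is a unit vector, $C_0\subset R^n$ is nonempty, compact and convex, and $\mathcal P_F$ is a set of quadratic functions. Let $\zeta^*$ be the optimal value, with $\zeta^*=-\infty$ if $F=\emptyset$.

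Kojima and Tunçel [5, 6] extended the lift-and-project procedures of Lovász and Schrijver [7] to this problem. Their SSDP (Successive SDP) and SSILP (Successive Semi-Infinite LP) Relaxation Methods produce convex sets $C_k\supseteq F$ and bounds $\zeta_k\equiv\sup\{c^Tx:x\in C_k\}$. In the version of [6], an iteration sees $C_k$ only through its coordinate bounds and its supporting inequalities with normals in a set $D_1$ of unit vectors. Three results of [6] concern us.

(a) If $D_1$ is the whole sphere, then $\bigcap_kC_k$ is the convex hull of $F$ (Corollary 3.4 there).

(b) If $D_1$ is a cap of positive radius around $c$, then $\zeta_k\to\zeta^*$. Any prescribed accuracy is also reached with a sufficiently fine net of the cap (Theorem 3.5 and Corollary 3.6 there).

(c) On 0-1 convex problems, the methods with the whole sphere are the Lovász-Schrijver procedures, so they terminate within $n$ iterations (Theorem 7.6 there).

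Kojima and Takeda [4] and Tunçel and Xu [11] later gave upper bounds on the number of iterations. Takeda, Dai, Fukuda and Kojima [10] implemented a variant that adjusts its directions during the run. These analyses give sufficient conditions for convergence. We know of no earlier necessary and sufficient condition on $D_1$, and of no lower bound on the cost of localization.

The purpose of this paper is to supply both. We answer three questions.

*Which sets can replace the cap in (b)?* Theorem 3.2 characterizes them. They are the sets that cannot be covered near $c$ by finitely many d.c. (difference of convex) hypersurfaces. For every other set, there is a QOP with finitely many constraints on which the initial bound is never improved. The criterion does not depend on whether SDP or LP relaxations are used.

*How small can the cap be?* Theorem 3.5 shows that worst-case progress is governed by the sum of the radii used so far. There is a problem in two variables that the unlocalized methods solve in two iterations, and on which a cap of radius $\kappa$ needs order $1/\kappa$ iterations to halve the gap.

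*Does (c) survive localization?* Theorem 3.6 shows that the hemisphere is the exact threshold for finite termination. With a hemisphere, $2n$ iterations suffice. For each smaller cap, there is a 0-1 knapsack problem, of dimension depending on the cap, on which the bounds converge linearly and never reach the optimal value.

We use several known ideas. The relation between d.c. hypersurfaces and singular points of convex functions is due to Zajíček [12], and finite coverings of this kind appear in [8]. The quadratic potential in Section 6 adapts the enclosing-ball arguments of [4, 5, 6]. Section 7 uses the conditioning argument of [7], sequential convexification [1], and a knapsack problem of the type introduced by Jeroslow [3]. Proving nontermination by following one surviving point is in the spirit of the example of Cook, Kannan and Schrijver [2].

Section 2 fixes notation and Section 3 states the results. Section 4 outlines the proofs and provides lemmas. The three theorems are proved in Sections 5, 6 and 7.

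## 2 Notation, Symbols and Conditions.

We write $\|\cdot\|$ for the Euclidean norm, $\bullet$ for the trace inner product, and $Q_p$ for the symmetric matrix of the quadratic part of a quadratic function $p$. Fix $\eta>0$ not smaller than the diameter of $C_0$. Let

$$
\begin{aligned}
\overline D&\equiv\{d\in R^n:\|d\|=1\}, & D(c,\kappa)&\equiv\{d\in\overline D:\|d-c\|\le\kappa\},\\
D_I&\equiv\{\pm e_1,\dots,\pm e_n\}, & R_+D&\equiv\{td:t\ge0,\ d\in D\},\\
\alpha(C,d)&\equiv\sup\{d^Tx:x\in C\}, & \operatorname{env}(C,D)&\equiv\{y:d^Ty\le\alpha(C,d)\ (\forall d\in D)\}.
\end{aligned}
$$

The cap $D(c,\kappa)$ consists of the unit vectors with $c^Td\ge1-\kappa^2/2$, so $D(c,\sqrt2)$ is a hemisphere. By the triangle inequality,

$$\|a-c\|\le\kappa/2\quad\Longrightarrow\quad a\in R_+D(c,\kappa).\tag{2}$$

A *$\delta$-net* of $D\subseteq\overline D$ is a subset of $\overline D$ that has a point within distance $\delta$ of each point of $D$. A QOP is *finite* if $\mathcal P_F$ is finite and $C_0$ is a polytope.

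Let $E\equiv c^\perp$. We describe directions near $c$ by central projection onto $E$:

$$U_\rho(D)\equiv\{u\in E:\|u\|\le\rho,\ c+u\in R_+D\}.$$

For a unit vector $v\in E$, put $E_v\equiv E\cap v^\perp$. A *d.c. hypersurface* is a set

$$\{w+(g_1(w)-g_2(w))v:w\in E_v\},\tag{3}$$

where $v\in E$ is a unit vector and $g_1,g_2:E_v\to R$ are convex.

**Definition 2.1** A set $D\subseteq\overline D$ is *thin at $c$* if, for some $\rho>0$, finitely many d.c. hypersurfaces cover $U_\rho(D)$. Otherwise $D$ is *thick at $c$*.

A finite union of thin sets is thin. If $D$ does not span $R^n$, then $U_\rho(D)$ lies in an affine hyperplane of $E$, so $D$ is thin. In particular, finite sets are thin. For $n=2$ the sets (3) are points, and thickness means that $c$ is an accumulation point of $D$.

## 3 Main Results.

We state Algorithms 3.1 and 3.2 of [6] together, with the choice $D_0=D_I$ for their other direction set. In place of the lifted matrix $X$ we use $V=X-xx^T$. The linearization of a quadratic function $q$ at $(x,V)$ is then

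$$\langle q\rangle\equiv q(x)+Q_q\bullet V,$$

which is linear in $q$.

**Algorithm 3.1** (SSILP and SSDP Relaxation Methods)

Step 0: Choose a nonempty $D_1\subseteq\overline D$, and let $k=0$.

Step 1: Let $\zeta_k=\alpha(C_k,c)$. If $C_k=\emptyset$, stop; all later sets are empty and all later bounds are $-\infty$.

Step 2: Put $s_k(x,d)\equiv\alpha(C_k,d)-d^Tx$. Let $C_{k+1}$ consist of those $x\in C_0$ for which some symmetric matrix $V$ satisfies

$$p(x)+Q_p\bullet V\le0\quad(\forall p\in\mathcal P_F),\tag{4}$$

$$s_k(x,d_0)\ge0\quad(\forall d_0\in D_I),\tag{5}$$

$$s_k(x,d_0)s_k(x,d)+d_0^TVd\ge0\quad(\forall d_0\in D_I,\ \forall d\in D_1).\tag{6}$$

In the SSDP method, $V$ must also be positive semidefinite.

Step 3: Increase $k$ by one and return to Step 1.

We call such a matrix $V$ a *witness* for $x$. Each $C_k$ is convex, because the constraints are convex in $(x,X)$. Each $C_k$ contains $F$, because $V=O$ is a witness for a feasible point. **All results below hold for both methods.**

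**Theorem 3.2** *For a nonempty $D\subseteq\overline D$, the following are equivalent.*

*(i) $D$ is thick at $c$.*

*(ii) With $D_1=D$, we have $\zeta_k\to\zeta^*$ for every QOP with objective vector $c$.*

*(iii) For every QOP with objective vector $c$ and every $\epsilon>0$, there is a $\delta>0$ such that each $\delta$-net $D_1$ of $D$ gives $\zeta_k\le\zeta^*+\epsilon$ for some $k$.*

*If $D$ is thin at $c$, there is a finite QOP with $F\ne\emptyset$, depending on $D$, for which $D_1=D$ gives $\zeta_k=\zeta_0\ge\zeta^*+1$ for all $k$.*

A cap is thick, so the theorem contains result (b) of the Introduction. Much smaller sets are thick too.

**Corollary 3.3**

*(i) For any positive numbers $\kappa_1,\kappa_2,\dots$, there are directions $d_j\in D(c,\kappa_j)$ tending to $c$ such that $D=\{d_1,d_2,\dots\}$ has properties (ii) and (iii) of Theorem 3.2.*

*(ii) For every $n\ge3$, there is a regular arc in $\overline D$ with endpoint $c$ that has these properties and is of class $C^{1,a}$ for every $a<1$.*

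*(iii) Both properties fail for every finite union of embedded $C^{1,1}$ submanifolds of $\overline D$ that contain $c$ and have dimension at most $n-2$.*

*Proof:* Combine Theorem 3.2 with Lemmas 4.4, 4.5 and 4.6. ∎

Result (a), in contrast, can be improved only by passing to a dense subset.

**Corollary 3.4** *The identity $\bigcap_kC_k=\operatorname{c.hull}(F)$ holds for every QOP in $R^n$ if and only if $D_1$ is dense in $\overline D$.*

*Proof:* For a given $D_1$, the sets $C_k$ do not depend on $c$. A finite union of sets (3) is closed and nowhere dense, so a dense $D_1$ is thick at every $c$. Hence $\alpha(C_k,c)\to\alpha(F,c)$ for every $c$, and the identity follows.

If $D_1$ is not dense, it is thin at any $c$ outside its closure. The example of Section 5.2 then has a point $x_c\in\bigcap_kC_k$ with $c^Tx_c>\zeta^*$. ∎

Next we allow the cap to shrink during the run.

**Theorem 3.5** *Let $1\ge\kappa_0\ge\kappa_1\ge\dots>0$. Use $D_1=D(c,\kappa_k)$ to compute $C_{k+1}$, and put $T_k\equiv\kappa_0+\dots+\kappa_{k-1}$.*

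*(i) For every QOP with $F\neq\emptyset$ and every $\epsilon>0$, there is a number $T$, independent of the radii, such that $\zeta_k\le\zeta^*+\epsilon$ whenever $T_k\ge T$.*

*(ii) For $H>0$, the problem*

$$\text{maximize } x_2\ \text{ subject to } x\in[-1,1]\times[0,H],\quad x_1^2=1,\quad x_1x_2=0\tag{7}$$

*has $\zeta^*=0$ and $\zeta_k\ge H-2T_k$ for all $k$. With $D_1=\overline D$ instead, it has $\zeta_2=0$.*

Since $H$ is arbitrary, convergence for all feasible QOPs is equivalent to $\sum_k\kappa_k=\infty$. For a constant radius, the order $1/\kappa$ in (i) is best possible.

A *0-1 convex problem* is a QOP with $C_0\subseteq[0,1]^n$ and $\mathcal P_F=\{\pm(x_i^2-x_i):i=1,\dots,n\}$. Its feasible region is $C_0\cap\{0,1\}^n$.

**Theorem 3.6** *Let $D_1=D(c,\kappa)$ with $\kappa>0$.*

*(i) If $\kappa\ge\sqrt2$, then $\zeta_{2n}=\zeta^*$ for every 0-1 convex problem.*

*(ii) For every feasible 0-1 convex problem, there is a $\theta\in[0,1)$, depending on the problem and on $\kappa$, such that $\zeta_{k+n}-\zeta^*\le\theta(\zeta_k-\zeta^*)$ for all $k$.*

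*(iii) Let $\kappa<\sqrt2$. For every sufficiently large integer $m$, put $n=m^2+m$ and consider the 0-1 convex problem with*

$$c=(1,\dots,1)^T/\sqrt n,\qquad C_0=\Big\{x\in[0,1]^n:\sum_ix_i\le m+\tfrac12\Big\}.\tag{8}$$

*There are $a,q>0$ such that $\zeta_k-\zeta^*\ge aq^k$ for all $k$. This holds for every nonempty $D_1\subseteq D(c,\kappa)\cup D_I$.*

**Remark 3.7** The counterexample in Theorem 3.2 also defeats stronger methods. The direction set may be a different subset of $D$ at each iteration. One may also add the linearizations of all quadratic inequalities valid on $C_0\cap\operatorname{env}(C_k,D\cup D_I)$. See the end of Section 5.2.

**Remark 3.8** The proofs in [6] use the normalized vectors $w\cos\theta\pm e_i\sin\theta$, with $w$ ranging over a neighborhood of $c$. A natural economy is to keep only $w=c$ and vary $\theta$; compare [10]. These vectors lie in the $n$ subspaces $\operatorname{span}\{c,e_i\}$, so they form a thin set when $n\ge3$. By Remark 3.7, a single finite QOP defeats every rule for choosing $\theta$.

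## 4 Lemmas.

### 4.1 Outline of the Proofs.

Lemma 4.1 bounds $Vd$ by the slack of $x$ in direction $d$. Suppose that the iteration has become stationary and that $x$ maximizes $d$. The bound then says that the columns of $V$, suitably scaled, fit inside the face with normal $d$ of a certain convex set. If that face is small, then $V$ is small and $x$ is nearly feasible. Lemma 4.2 gives a converse mechanism: the midpoint of a long segment in a face can survive although it is infeasible.

Convergence therefore depends on whether every compact convex set has arbitrarily small faces with normals in $D$ near $c$. Faces correspond to subdifferentials of support functions, and Lemma 4.3 shows that this condition is exactly thickness. Theorem 3.5 uses the same two mechanisms quantitatively. Theorem 3.6 needs two further lemmas, which are given in Section 7.

### 4.2 Basic Properties of Algorithm 3.1.

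**Lemma 4.1** *In (i) and (ii), let $x\in C_{k+1}$ have witness $V$.*

*(i) For all $d\in R_+D_1$, we have $s_k(x,d)\ge0$ and $\|Vd\|_\infty\le\eta\,s_k(x,d)$.*

*(ii) Let $\ell(y)=b-d_0^Ty$ and $\ell'(y)=b'-d^Ty$ be nonnegative on $C_k$, where $d_0\in D_I$ and $d\in R_+D_1$. Then $\langle\ell\ell'\rangle\ge0$.*

*(iii) If $D_1$ is the same in all iterations, then $C_{k+1}\subseteq C_k$ for all $k$. If it also spans $R^n$, every $C_k$ is compact.*

*Proof:* (i) By (5), the numbers $a_i=s_k(x,e_i)$ and $b_i=s_k(x,-e_i)$ are nonnegative. Their sum is the width of $C_k$ in the $i$th coordinate, so it is at most $\eta$. Inequality (6) gives

$$-a_is_k(x,d)\le e_i^TVd\le b_is_k(x,d).$$

If some $a_i+b_i$ is positive, this forces $s_k(x,d)\ge0$. Otherwise $C_k=\{x\}$ and $s_k(x,d)=0$. The bound on $Vd$ follows in both cases.

(ii) We have $\ell(x)\ge s_k(x,d_0)\ge0$ and $\ell'(x)\ge s_k(x,d)\ge0$. Now apply (6) to $\langle\ell\ell'\rangle=\ell(x)\ell'(x)+d_0^TVd$.

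(iii) Clearly $C_1\subseteq C_0$. If $C_k\subseteq C_{k-1}$, then the functions $s_{k-1}(\cdot,d)$ are nonnegative on $C_k$. By (5) and (ii), a witness for $x\in C_{k+1}$ is then a witness for $x\in C_k$.

By (i), $\|Vd\|_\infty\le\eta^2$ for $d\in D_1$. If $D_1$ spans $R^n$, the closed set of admissible pairs $(x,V)$ is therefore bounded, and its projection is compact. ∎

**Lemma 4.2** *Let $y,y'\in C_0\cap\operatorname{env}(C_k,D_I\cup D_1)$ satisfy $p(y)+p(y')\le0$ for all $p\in\mathcal P_F$. Then $(y+y')/2\in C_{k+1}$.*

*Proof:* Take $x=(y+y')/2$ and the positive semidefinite matrix $V=(y-y')(y-y')^T/4$. Every quadratic function $q$ satisfies $\langle q\rangle=(q(y)+q(y'))/2$. This gives (4), (5) and (6). ∎

### 4.3 Thin Sets and Convex Functions.

The next lemma is a uniform version of Zajíček's theorem [12]; see also [8]. We include the proof for completeness.

**Lemma 4.3** *$D$ is thin at $c$ if and only if there are a convex function $h:E\to R$ and numbers $r,\rho>0$ such that*

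$$\operatorname{diam}\partial h(u)\ge r\quad(\forall u\in U_\rho(D)).\tag{9}$$

*Proof:* Suppose that finitely many hypersurfaces (3) cover $U_\rho(D)$. To each of them associate the convex function

$$h_0(w+tv)=\max\{t+g_2(w),\,g_1(w)\}.$$

At a point $u$ of that hypersurface,

$$h_0(u+\tau v)+h_0(u-\tau v)-2h_0(u)=\tau\quad(\forall\tau>0).$$

Let $h$ be the sum of these functions. The other summands have nonnegative second differences, so $h'(u;v)+h'(u;-v)\ge1$. The left side is the width of $\partial h(u)$ in direction $v$. Thus (9) holds with $r=1$.

Conversely, assume (9). Let $L$ bound the norms of the subgradients of $h$ on the ball $\|u\|\le\rho$. The compact set

$$\{(y,y')\in E\times E:\|y\|\le L,\ \|y'\|\le L,\ \|y-y'\|\ge r\}$$

is covered by finitely many open sets $\{v^Ty<a,\ v^Ty'>b\}$, where $v\in E$ is a unit vector and $a<b$. For each of these triples $(v,a,b)$, define

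$$g_a(w)=\min_{|t|\le\rho}\big(h(w+tv)-at\big),\qquad g_b(w)=\min_{|t|\le\rho}\big(h(w+tv)-bt\big).$$

Both functions are finite and convex on $E_v$.

Let $u\in U_\rho(D)$. By (9) and the convexity of $\partial h(u)$, for one of the triples there are subgradients at $u$ with $v$-components exactly $a$ and $b$. Write $u=w+tv$ with $w\in E_v$. Then $|t|\le\rho$, and $t$ attains both minima. Hence

$$t=\frac{g_a(w)-g_b(w)}{b-a},$$

so $u$ lies on the d.c. hypersurface determined by that triple. ∎

By Lemma 4.3, $D$ is thick if and only if the following holds:

$$\text{for every convex } h:E\to R\text{ there are } u_j\to0 \text{ with } c+u_j\in R_+D \text{ and } \operatorname{diam}\partial h(u_j)\to0.\tag{10}$$

To verify (10), we use three facts about finite convex functions on an open convex set $\Omega$ (Theorems 10.9, 24.5, 25.1 and 25.5 of [9]).

(R1) A uniformly bounded sequence has a subsequence that converges pointwise to a finite convex function.

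(R2) Each such function is differentiable on a dense subset of $\Omega$.

(R3) If $G_j\to G$ pointwise, $q_j\to q\in\Omega$, and $G$ is differentiable at $q$, then $\operatorname{diam}\partial G_j(q_j)\to0$.

**Lemma 4.4** *For any positive $\kappa_1,\kappa_2,\dots$, there are $d_j\in D(c,\kappa_j)$ tending to $c$ such that $\{d_1,d_2,\dots\}$ is thick at $c$.*

*Proof:* Choose unit vectors $v_j\in E$ such that every unit vector of $E$ is the limit of a subsequence. Let $t_j=\min\{\kappa_j,1/j\}/2$, and let $d_j$ be the normalization of $c+t_jv_j$. By (2), $d_j\in D(c,\kappa_j)$.

Let $h:E\to R$ be convex. The functions $G_j(\xi)=(h(t_j\xi)-h(0))/t_j$ converge pointwise to $h'(0;\xi)$. By (R2) and positive homogeneity, this limit is differentiable at some unit vector $v$. Along a subsequence with $v_j\to v$, (R3) shows that the diameter of $\partial G_j(v_j)=\partial h(t_jv_j)$ tends to zero. Thus (10) holds. ∎

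**Lemma 4.5** *Let $n\ge3$, and let $v\in E$ be a unit vector. There is a function $\phi:[0,1]\to E_v$ with $\phi(0)=0$, of class $C^{1,a}$ for every $a<1$, such that the normalizations of $c+tv+\phi(t)$ $(0\le t\le1)$ form a set that is thick at $c$.*

*Proof:* (i) *Construction.* Let $B$ be the closed unit ball of $E_v$. For each $j\ge1$, choose a smooth 1-periodic function $\psi_j:R\to B$ that vanishes near the integers and whose graph over $[0,1]$ passes within $1/j$ of every point of $[0,1]\times B$. Let $A_j$ bound its first two derivatives.

For a positive integer $N_j$, put $a_j=2^{-j}/N_j$ and $b_j=a_j/N_j$. Define $\phi_j(t)=b_j\psi_j(t/a_j)$ on $[2^{-j},2^{1-j}]$, and $\phi_j(t)=0$ elsewhere. This function is smooth, and

$$\|\phi_j'(t)-\phi_j'(t')\|\le\min\{2A_j/N_j,\ 2^jA_j|t-t'|\}.$$

Let $\omega(s)=s(1+\log(1/s))$. It is increasing on $(0,1]$, and $\omega(s)/s\to\infty$ as $s\to0$. We can therefore fix $N_j$ so large that the minimum above is at most $2^{-j}\omega(|t-t'|)$ for all distinct $t,t'\in[0,1]$. Then $\phi=\sum_j\phi_j$ is $C^1$ and $\phi'$ has modulus of continuity $\omega$. Hence $\phi$ is $C^{1,a}$ for every $a<1$.

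(ii) *Thickness.* Let $h:E\to R$ be convex, with Lipschitz constant $L$ on the ball of radius 3. Put $f(t)=h(tv)$, and let $f'$ be its right derivative. The $N_j$ nonnegative numbers

$$f'((i+2)a_j)-f'((i-1)a_j)\qquad(N_j\le i<2N_j)$$

have sum at most $6L$. Choose an $i$ for which this number is at most $6L/N_j$, and let $t_j=ia_j$. On $\Omega=(-1,2)\times\{\xi\in E_v:\|\xi\|<2\}$, define the convex function

$$G_j(\tau,\xi)=\frac{h((t_j+a_j\tau)v+b_j\xi)-f(t_j)-f'(t_j)a_j\tau}{b_j}.$$

It satisfies $|G_j|\le2L+(6L/N_j)(2a_j/b_j)=14L$.

By (R1) and (R2), a subsequence converges to a convex function that is differentiable at some $q\in[0,1]\times B$. Choose $\tau_j\in[0,1]$ with $q_j=(\tau_j,\psi_j(\tau_j))\to q$. By (R3), $\operatorname{diam}\partial G_j(q_j)\to0$ along the subsequence.

The points $u_j=(t_j+a_j\tau_j)v+b_j\psi_j(\tau_j)$ lie on the graph of $\phi$ and tend to 0. If $\lambda v+y\in\partial h(u_j)$ with $y\in E_v$, then

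$$\big(N_j(\lambda-f'(t_j)),\,y\big)\in\partial G_j(q_j).$$

This map does not decrease distances. Hence $\operatorname{diam}\partial h(u_j)\to0$ along the subsequence, and (10) holds. ∎

**Lemma 4.6** *An embedded $C^{1,1}$ submanifold $D$ of $\overline D$ that contains $c$ and has dimension at most $n-2$ is thin at $c$.*

*Proof:* For small $\rho$, the set $U_\rho(D)$ lies in the graph of a real $C^{1,1}$ function $g$ over a closed ball of some $E_v$. For large $\Lambda$, the function $g(w)+\Lambda\|w\|^2$ is convex on that ball. The supremum of its tangent affine functions is a finite convex extension $g_1$ to $E_v$. Take $g_2(w)=\Lambda\|w\|^2$ in (3). ∎

## 5 Proof of Theorem 3.2.

The set $D$ is a $\delta$-net of itself, and the bounds $\zeta_k\ge\zeta^*$ are nonincreasing. Thus (iii) implies (ii). Section 5.1 shows that (i) implies (iii). Section 5.2 proves the last assertion of the theorem, and hence that (ii) implies (i).

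### 5.1 Thick Sets Suffice.

Let $D$ be thick. In particular, it contains a basis of $R^n$. Suppose that (iii) fails for some QOP and some $\epsilon>0$. Then for every $j$ there is a $(1/j)$-net $D^j$ of $D$ whose iterates satisfy $\alpha(C^j_k,c)>\zeta^*+\epsilon$ for all $k$. These iterates are nonempty, even if $\zeta^*=-\infty$.

*Step 1: a stationary limit.* For large $j$ the set $D^j$ spans $R^n$. By Lemma 4.1 (iii), the sets $C^j_k$ are then compact and decreasing in $k$, so they converge in the Hausdorff metric. Choose $k_j$ such that $C^j_{k_j}$ and $C^j_{k_j+1}$ are within distance $1/j$.

By Blaschke's selection theorem, we may assume that both sequences converge to one nonempty compact convex set $C\subseteq C_0$. It satisfies $\alpha(C,c)\ge\zeta^*+\epsilon$.

We claim that for every $x\in C$ there is a symmetric $V$ satisfying (4) and

$$\|Vd\|_\infty\le\eta\,(\alpha(C,d)-d^Tx)\quad(\forall d\in R_+D).\tag{11}$$

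Take $x_j\in C^j_{k_j+1}$ tending to $x$, with witnesses $V_j$. By Lemma 4.1 (i), $\|V_jd\|_\infty\le\eta^2$ for $d\in D^j$. The sets $D^j$ contain bases converging to a fixed basis in $D$, so the $V_j$ are bounded. Let $V$ be the limit of a subsequence. Then (4) holds by continuity. For $d\in D$, apply Lemma 4.1 (i) to vectors $d^j\in D^j$ tending to $d$. The limit gives (11).

*Step 2: the columns of $V$ fit in a face.* By (11), the pairs $(x,V)$ with $x\in C$ that satisfy (4) and (11) form a bounded set. Let $K$ be the closed convex hull of the points

$$x\pm Ve_i/\eta\qquad(i=1,\dots,n)$$

over all these pairs. Then $K$ is compact. By (11) and the symmetry of $V$,

$$C\subseteq K\subseteq\operatorname{env}(C,D).$$

Define the convex function $h(u)=\alpha(K,c+u)$ on $E$, and let $\pi$ be the orthogonal projection onto $E$.

Suppose $c+u\in R_+D$. Choose $x\in C$ maximizing $(c+u)^Tx$, and take its matrix $V$. By (11), $V(c+u)=0$. Since $\alpha(K,c+u)=\alpha(C,c+u)$, both points $x\pm Ve_i/\eta$ maximize this linear function over $K$. Their projections are therefore subgradients of $h$ at $u$, and

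$$\|\pi Ve_i\|\le\frac\eta2\operatorname{diam}\partial h(u).$$

Moreover, $c^TVe_i=-u^T\pi Ve_i$. Hence

$$\|Ve_i\|\le\frac\eta2(1+\|u\|)\operatorname{diam}\partial h(u)\qquad(i=1,\dots,n).\tag{12}$$

*Step 3: a feasible maximizer.* Take a sequence $u_l\to0$ given by (10), with corresponding pairs $(x_l,V_l)$ from Step 2. By (12), $V_l\to O$. Let $\bar x\in C$ be a limit point of the $x_l$.

By (4), $p(\bar x)\le0$ for every $p\in\mathcal P_F$. Thus $\bar x\in F$, and $\zeta^*$ is finite. Since $u_l\to0$, we also have $c^T\bar x=\alpha(C,c)\ge\zeta^*+\epsilon$. This is a contradiction.

### 5.2 Thin Sets Fail.

Let $D$ be thin. Then so is $D'=D\cup D_I\cup\{c\}$. Take $h,r,\rho$ from Lemma 4.3 for $D'$.

*Step 1: a convex set with large faces.* Define the compact convex set

$$K=\operatorname{c.hull}\{y+(h(u)-y^Tu)c:\ u\in E,\ \|u\|\le\rho,\ y\in\partial h(u)\}.$$

For $u'\in E$, the inner product of $c+u'$ with the displayed point is $h(u)+y^T(u'-u)$. This is at most $h(u')$, with equality when $u=u'$. Consequently, for each $u\in U_\rho(D')$, the face of $K$ with normal $c+u$ contains two points at distance at least $r$.

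Scale $K$ and $r$ by a common factor so that $K$ lies in the unit ball. Since $0\in U_\rho(D')$, we now have $r\le2$. Put

$$R_0=\max\{8,8/\rho\},\qquad B=\{x\in E:\|x\|\le R_0\},\qquad M=\operatorname{c.hull}\big((K+3c)\cup B\big).$$

We claim that for every $d\in D'$, the maximum of $d^Tx$ over $M$ is attained at a point $x_d$ of one of two kinds:

- a point of $B$;
- the midpoint of two points of $M$ at distance at least $r$.

Write $d=\gamma c+d_E$ with $d_E\in E$. If the maximum is not attained on $B$, then

$$R_0\|d_E\|<\alpha(K+3c,d)\le1+3\gamma\le4.$$

Thus $\gamma>-1/3$ and $\|d_E\|<1/2$. Since $\|d\|=1$, this forces $\gamma>1/2$. Hence $\|d_E/\gamma\|\le8/R_0\le\rho$, so $d_E/\gamma\in U_\rho(D')$. The corresponding face of $K+3c$ supplies the required two points.

*Step 2: the problem.* Let $C_0$ be a polytope containing $M$ with $\alpha(C_0,c)=\alpha(M,c)$. Then $\zeta_0\ge2$. Choose a finite subset $A$ of $C^+=\{x\in C_0:c^Tx\ge1\}$ such that the open balls of radius $r/2$ centered in $A$ cover $C^+$. Let

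$$\mathcal P_F=\{r^2/4-\|x-a\|^2:a\in A\}.$$

No point of $C^+$ is feasible, so $\zeta^*\le1$. Every point of $B$ has distance at least $1\ge r/2$ from $A$, so $B\subseteq F$.

If $\|y-y'\|\ge r$, then $\|y-a\|^2+\|y'-a\|^2\ge r^2/2$ for every $a$. Hence

$$p(y)+p(y')\le0\quad(\forall p\in\mathcal P_F).\tag{13}$$

*Step 3: no progress.* We show by induction that $x_d\in C_k$ for all $d\in D'$. This holds for $k=0$. If it holds for $k$, then $M\subseteq\operatorname{env}(C_k,D')$. Points of the first kind are feasible and so belong to $C_{k+1}$. Points of the second kind belong to $C_{k+1}$ by (13) and Lemma 4.2.

In particular $x_c\in C_k$ for all $k$. Thus $\zeta_k=\zeta_0\ge\zeta^*+1$, and Theorem 3.2 is proved. ∎

The induction requires only that $D_1\subseteq D'$ at each iteration. Also, the witnesses used satisfy the linearization of every quadratic inequality valid on $M$. This proves Remark 3.7.

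## 6 Proof of Theorem 3.5.

(i) There is a $\sigma\in(0,\eta^2]$ with the following property:

$$x\in C_0,\quad c^Tx\ge\zeta^*+\epsilon/2,\quad (x,V)\text{ satisfies (4)}\quad\Longrightarrow\quad\max_{i,j}|V_{ij}|\ge\sigma.\tag{14}$$

Otherwise, compactness of $C_0$ would give a feasible point of value at least $\zeta^*+\epsilon/2$.

Fix $x^0\in C_0$, and put

$$\lambda=\min\Big\{\frac1{4\eta},\frac\epsilon{\eta^2}\Big\},\quad t_k=\lambda\kappa_k,\quad \varphi_k(x)=c^Tx+\frac{t_k}2\|x-x^0\|^2,\quad\beta_k=\sup_{C_k}\varphi_k.$$

Let $x\in C_{k+1}$ have witness $V$, and let $\Delta=\beta_k-\varphi_k(x)$. For $\|z\|\le\eta$, the vector $d(z)=c+t_k(x-x^0+z)$ lies in $R_+D(c,\kappa_k)$ by (2). For every $y\in C_k$,

$$
\begin{aligned}
d(z)^T(y-x)&=\varphi_k(y)-\varphi_k(x)+t_k\Big(z^T(y-x)-\tfrac12\|y-x\|^2\Big)\\
&\le\Delta+\tfrac12t_k\|z\|^2.
\end{aligned}
$$

Thus $s_k(x,d(z))\le\Delta+t_k\|z\|^2/2$. Apply Lemma 4.1 (i) with $z=0$ and with $z=(\sigma/\eta)e_j$. By the triangle inequality,

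$$\frac{t_k\sigma}\eta\|Ve_j\|_\infty\le2\eta\Delta+\frac{t_k\sigma^2}{2\eta}\qquad(j=1,\dots,n).$$

If $c^Tx\ge\zeta^*+\epsilon/2$, then (14) gives $\Delta\ge t_k\sigma^2/(4\eta^2)$. Otherwise $\varphi_k(x)\le\zeta^*+\epsilon$, because $t_k\eta^2\le\epsilon$. Since $\varphi_{k+1}\le\varphi_k$, we obtain

$$\beta_{k+1}\le\max\Big\{\zeta^*+\epsilon,\ \beta_k-\frac{\lambda\sigma^2}{4\eta^2}\kappa_k\Big\}.$$

Finally, $\zeta_k\le\beta_k$ and $\beta_0\le\zeta^*+\eta+\epsilon/2$. So $T=4\eta^3/(\lambda\sigma^2)$ has the required property.

(ii) In (7), each equation is represented by two inequalities, and $F=\{(\pm1,0)\}$. Put $z_k=H-2T_k$. We show by induction that $(0,z_k)\in C_k$ whenever $z_k\ge0$. The case $k=0$ is clear.

Suppose $z_{k+1}\ge0$. The set $C_k$ contains $F$ and $(0,z_k)$, so the points $(\pm1,z_{k+1})$ lie in $\operatorname{env}(C_k,D_I)$. Every $d\in D(c,\kappa_k)$ has $|d_1|\le\kappa_k$ and $d_2\ge1/2$. Hence

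$$\pm d_1+d_2z_{k+1}\le\kappa_k+d_2z_k-2\kappa_kd_2\le d_2z_k\le\alpha(C_k,d).$$

Each of the functions $x_1^2-1$ and $x_1x_2$ sums to zero over the two points. Lemma 4.2 gives $(0,z_{k+1})\in C_{k+1}$. Since always $\zeta_k\ge0$, it follows that $\zeta_k\ge z_k$ for all $k$.

Now take $D_1=\overline D$. For $x\in C_1$, Lemma 4.1 (ii) gives

$$0\le\langle(1+x_1)(H-x_2)\rangle=H(1+x_1)-x_2.$$

This affine function is therefore nonnegative on $C_1$. For $x\in C_2$, the same lemma gives

$$0\le\langle(1-x_1)(H(1+x_1)-x_2)\rangle=-x_2.$$

Hence $\zeta_2=0$. ∎

## 7 Localization of the Lovász-Schrijver Procedures.

Throughout this section the QOP is a 0-1 convex problem. Condition (4) then says that $V_{ii}=x_i(1-x_i)$ for all $i$.

A substitution $x_i\mapsto1-x_i$ carries Algorithm 3.1 to itself, provided that the sign of the $i$th coordinate is changed in $c$ and in all directions. It shifts $\zeta_k$ and $\zeta^*$ by the same constant.

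### 7.1 Upper Bounds.

**Lemma 7.1** *Let $x\in C_{k+1}$ and $0<x_i<1$. Then $x=x_iy^1+(1-x_i)y^0$ for some $y^0,y^1\in\operatorname{env}(C_k,D_1)$ with $y^0_i=0$ and $y^1_i=1$.*

*Proof:* Let $V$ be a witness, and take $y^1=x+Ve_i/x_i$ and $y^0=x-Ve_i/(1-x_i)$. For $d\in D_1$ and $\ell=s_k(\cdot,d)$, we have

$$x_i\ell(y^1)=\langle x_i\ell\rangle,\qquad(1-x_i)\ell(y^0)=\langle(1-x_i)\ell\rangle.$$

Both are nonnegative by Lemma 4.1 (ii). ∎

**Lemma 7.2** *For $i=1,\dots,n$, let $\psi_i:R\to R$ be a maximum of finitely many affine functions with slopes in an interval $I_i$. Suppose that $\psi_i(0)=0$, $\psi_i(1)=c_i$ and $I_1\times\dots\times I_n\subseteq R_+D_1$. Then*

$$\zeta_{k+n}\le\sup_{x\in C_k}\sum_i\psi_i(x_i).$$

*Proof:* Let $\varphi_j(x)=\sum_{i\le j}c_ix_i+\sum_{i>j}\psi_i(x_i)$. Since $c_i\in I_i$, each $\varphi_j$ is a maximum of affine functions with gradients in $R_+D_1$. It therefore has the same supremum over $\operatorname{env}(C_l,D_1)$ as over $C_l$.

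By Lemmas 4.1 (i) and 7.1, every $x\in C_{l+1}$ is a convex combination of points of $\operatorname{env}(C_l,D_1)$ whose $j$th coordinate is 0 or 1. At such points $\varphi_j=\varphi_{j-1}$. Convexity of $\varphi_j$ gives

$$\sup_{C_{l+1}}\varphi_j\le\sup_{C_l}\varphi_{j-1}.$$

Apply this with $l=k+j-1$ for $j=1,\dots,n$. ∎

*Proof of Theorem 3.6 (i):* We may assume $c\ge0$. Since $\kappa\ge\sqrt2$, the set $R_+D_1$ contains every nonnegative vector. By Lemma 4.1 (iii), all $C_k$ are compact.

Write $S(x)=\{i:x_i=1\}$. We claim that if $x\in C_k$ and $|S(x)|\ge n-k$, then $S(x)\subseteq S(z)$ for some $z\in F$. If $x$ is a 0-1 vector, take $z=x$. This covers the case $k=0$.

Otherwise choose $i$ with $0<x_i<1$, and take $y^0,y^1\in\operatorname{env}(C_{k-1},D_1)$ from Lemma 7.1. Their coordinates are at most 1, because $e_1,\dots,e_n\in D_1$. Hence $y^1$ equals 1 on $S(x)\cup\{i\}$. For the indicator vector $d$ of this set, we get $\alpha(C_{k-1},d)\ge|S(x)|+1$. By compactness, some $x'\in C_{k-1}$ has $S(x')\supseteq S(x)\cup\{i\}$. The claim follows by induction on $k$.

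Take $k=n$ in the claim. If $F=\emptyset$, then $C_n=\emptyset$ and we are done. Otherwise

$$\sum_{i\in S(x)}c_i\le\zeta^*\quad(\forall x\in C_n).\tag{15}$$

For $N=1,2,\dots$, apply Lemma 7.2 with $\psi_i(s)=c_i\max\{0,1-N(1-s)\}$. It gives a point $x^N\in C_n$ with

$$\zeta_{2n}\le\sum_ic_i\max\{0,1-N(1-x^N_i)\}.$$

Pass to a subsequence with $x^N\to x\in C_n$. The $i$th term is at most $c_i$, and it eventually vanishes if $x_i<1$. By (15), $\zeta_{2n}\le\zeta^*$. ∎

*Proof of Theorem 3.6 (ii):* Let $t=\kappa/(2\sqrt n)$ and $f(x)=\sum_i\min\{x_i,1-x_i\}$. For $x\in C_0$, the number $f(x)$ is the $\ell_1$-distance to a nearest 0-1 vector.

If that vector is feasible, then $c^Tx-\zeta^*\le f(x)$. The infeasible 0-1 vectors have positive distance from the compact set $C_0$. So there is a $\Lambda\ge t$ such that

$$c^Tx-\zeta^*\le\Lambda f(x)\quad(\forall x\in C_0).$$

By (2), Lemma 7.2 applies to $\psi_i(s)=c_is-t\min\{s,1-s\}$, with $I_i=[c_i-t,c_i+t]$. It yields

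$$\zeta_{k+n}-\zeta^*\le\sup_{x\in C_k}\big(c^Tx-tf(x)-\zeta^*\big)\le(1-t/\Lambda)(\zeta_k-\zeta^*).\qquad∎$$

### 7.2 Nontermination Below the Hemisphere.

*Proof of Theorem 3.6 (iii):* Split the coordinates into sets $Z$ and $S$ of sizes $m^2$ and $m$, and complement the variables in $S$. Write $e_A$ for the indicator vector of a set $A$. Problem (8) becomes

$$c=(e_Z-e_S)/\sqrt n,\qquad C_0=\{x\in[0,1]^n:e_Z^Tx-e_S^Tx\le\tfrac12\}.$$

Now $F=\{x\in\{0,1\}^n:e_Z^Tx\le e_S^Tx\}$, the origin is feasible, and $\zeta^*=0$.

*Step 1: a matrix whose normalized columns lie in $\operatorname{c.hull}(F)$.* With rows and columns ordered as $(Z,S)$, let

$$W=\begin{pmatrix}I&J/m\\ J/m&I+J\end{pmatrix},$$

where each $J$ is an all-ones matrix of the appropriate size. Its diagonal is $w=e_Z+2e_S$. It is positive definite, because

$$\xi^TW\xi=\sum_{j\in Z}\Big(\xi_j+\frac{e_S^T\xi}m\Big)^2+\sum_{i\in S}\xi_i^2.$$

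Put $y^i=We_i/w_i$. Then $y^i_i=1$, and $y^i\in\operatorname{c.hull}(F)$ for the following reasons.

- For $i\in Z$, the point $y^i=e_i+e_S/m$ is the average of the feasible points $e_i+e_j$ $(j\in S)$.
- For $i\in S$, the point $y^i$ is the midpoint of $e_i\in F$ and $e_S+e_Z/m$. The latter is the average of the feasible points $e_S+e_A$ over all $m$-element sets $A\subseteq Z$.

In particular, every $C_k$ contains the origin and all the $y^i$, so its coordinate bounds are 0 and 1.

*Step 2: the diagonal is almost parallel to $c$.* We have

$$\frac{c^Tw}{\|w\|}=\frac{m-2}{\sqrt{(m+1)(m+4)}}\longrightarrow1\quad(m\to\infty).$$

Since $\kappa<\sqrt2$, every sufficiently large $m$ satisfies $\big\|w/\|w\|-c\big\|<1-\kappa^2/2$. Every $d\in D(c,\kappa)$ has $d^Tc\ge1-\kappa^2/2$. Thus there is a $\gamma\in(0,1]$ with

$$d^Tw\ge\gamma\quad\big(\forall d\in D(c,\kappa)\cup\{e_1,\dots,e_n\}\big).\tag{16}$$

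*Step 3: a surviving point.* Choose $\mu_0\in(0,1/2)$ so small that $\mu_0w\in C_0$ and $W-\mu_0ww^T$ is positive semidefinite. Put $q=\gamma/(4\sqrt n)$ and $\mu_k=\mu_0q^k$. We prove by induction that $\mu_kw\in C_k$.

Assume this for $k$, and write $\mu=\mu_{k+1}$. Take

$$x=\mu w\in C_0,\qquad V=\mu W-\mu^2ww^T.$$

The matrix $V$ is positive semidefinite and has $V_{ii}=x_i(1-x_i)$, so (4) holds. Condition (5) holds because $x\in[0,1]^n$.

For every affine function $\ell$,

$$\langle x_i\ell\rangle=\mu w_i\,\ell(y^i).\tag{17}$$

This is nonnegative whenever $\ell\ge0$ on $C_k$. It proves every instance of (6) in which one of the two normals is some $-e_j$.

The remaining instances have the form $\langle(1-x_i)\ell\rangle\ge0$, where $\ell=s_k(\cdot,d)$ and $d$ is as in (16). By the induction hypothesis, $\ell(0)=\alpha(C_k,d)\ge\gamma\mu_k$. Also $\|w\|\le2\sqrt n$, $w_i\le2$ and $\ell(y^i)\le\sqrt n$. By (17),

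$$\langle(1-x_i)\ell\rangle=\ell(0)-\mu d^Tw-\mu w_i\ell(y^i)\ge\gamma\mu_k-4\sqrt n\,\mu=0.$$

Hence $x\in C_{k+1}$, and the induction is complete. By (16) with $d=c$, we conclude that $\zeta_k-\zeta^*\ge\gamma\mu_0q^k$ for every $k$. ∎

**Remark 7.3** In (8), all facet normals of $C_0$ belong to $D(c,\kappa)\cup D_I$. So the lower bound persists when the original constraints are multiplied by the variable bounds in every iteration.

**Remark 7.4** The same proof applies to $C_0=\operatorname{c.hull}(F\cup\{\mu_0w\})$. Every point of this polytope with first coordinate 0 or 1 lies in $\operatorname{c.hull}(F)$. By Lemma 7.1, the choice $D_1=\overline D$ gives $C_1=\operatorname{c.hull}(F)$. Thus any cap smaller than a hemisphere can turn termination in one iteration into nontermination.

## 8 Concluding Discussions.

(A) Theorem 3.2 concerns convergence for all problems with a given objective. A thin set may still work for a particular problem, and the number of constraints in our counterexample depends on the set. For thick sets, the theorem gives neither a rate of convergence nor the largest admissible $\delta$.

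(B) The threshold $\sqrt2$ in Theorem 3.6 is exact when all dimensions are allowed. We have not determined the threshold for a fixed $n$, or whether the bound $2n$ is best possible. The proof of that bound uses only that $R_+D_1$ contains a closed orthant containing $c$.

(C) All our upper bounds use only the LP constraints, and all our lower bounds use positive semidefinite witnesses. The semidefinite constraint can help on individual problems, but it moves none of the three limits found here.

## References

[1] Balas, E., Ceria, S., Cornuéjols, G. (1993): A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming* **58**, 295–324

[2] Cook, W., Kannan, R., Schrijver, A. (1990): Chvátal closures for mixed integer programming problems. *Mathematical Programming* **47**, 155–174

[3] Jeroslow, R. G. (1974): Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* **6**, 105–109

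[4] Kojima, M., Takeda, A. (2001): Complexity analysis of successive convex relaxation methods for nonconvex sets. *Mathematics of Operations Research* **26**, 519–542

[5] Kojima, M., Tunçel, L. (2000): Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. on Optimization* **10**, 750–778

[6] Kojima, M., Tunçel, L. (2000): Discretization and localization in successive convex relaxation methods for nonconvex quadratic optimization. *Mathematical Programming* **89**, 79–111

[7] Lovász, L., Schrijver, A. (1991): Cones of matrices and set-functions and 0-1 optimization. *SIAM J. on Optimization* **1**, 166–190

[8] Pokorný, D., Rataj, J., Zajíček, L. (2017): On the structure of WDC sets. arXiv:1703.09520

[9] Rockafellar, R. T. (1970): *Convex Analysis.* Princeton University Press, Princeton, NJ

[10] Takeda, A., Dai, Y., Fukuda, M., Kojima, M. (1999): Towards the implementation of successive convex relaxation method for nonconvex quadratic optimization problems. Technical Report B-347, Dept. of Mathematical and Computing Sciences, Tokyo Institute of Technology

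[11] Tunçel, L., Xu, S. (1999): Complexity analyses of discretized successive convex relaxation methods. Research Report CORR 99-37, Dept. of Combinatorics and Optimization, University of Waterloo

[12] Zajíček, L. (1979): On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal* **29**, 340–348
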